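# A SHORT DETERMINISTIC PROOF OF THE FHaN ERROR RECURSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FHaN is a federated Newton-type method in which each client preconditions its gradient with a few sampled Hessian columns. Its main theorem is a high-probability recursion for the distance to the optimum. The original proof uses matrix concentration, a Nyström error estimate, perturbation of inverses and a Taylor expansion. We prove the theorem with the triangle and Cauchy–Schwarz inequalities, followed by a comparison of constants. The resulting bound is smaller, has no quadratic term, and holds for every choice of columns with no sample-size requirement. It also avoids the original Nyström estimate, which is false in general. The proof shows that the theorem's "contraction factor" always exceeds one, so the recursion, although true, cannot certify convergence. A separate short argument gives global linear convergence under a condition that can be met.

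## 1 INTRODUCTION

Curvature can reduce the number of communication rounds in federated learning, but a full Hessian is too large to handle. FHaN (Anonymous, 2027), whose paper we call *the source*, uses a low-rank approximation on each client and averages the resulting regularized Newton steps. The main result of the source, its Theorem 5.5, states that over $K$ rounds, with probability at least $1-3K\delta$,

$$
\|w^{t+1}-w^*\|\le P(\eta,\lambda)\|w^t-w^*\|+\frac{3M}{2\upsilon}\|w^t-w^*\|^2, \tag{1}
$$

provided that the local datasets and the number of sampled columns are large enough. Here

$$
P(\eta,\lambda)=\frac{(1-\eta)L}{\upsilon}+\frac{\eta\Gamma L}{(1-\epsilon)\upsilon^2}+\frac{\eta\rho_{Ny}L}{(1-\epsilon)\upsilon\lambda}+\frac{\eta L}{\lambda}\Big(1+\frac{B}{\sqrt\delta}\Big), \tag{2}
$$

with constants defined in Sections 4 and 5.

The source proves (1) by comparing the aggregated update with an exact Newton step and bounding each discrepancy. *How much of this comparison does the inequality need?*

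It needs none. A round moves the iterate by at most $(\eta BL/\lambda)\|w^t-w^*\|$. Since $L\ge\upsilon$ and $L\ge\lambda$, the first and last terms of (2) already sum to at least $1+\eta BL/\lambda$. The triangle inequality then gives (1). Our contributions are these:

- We prove the source's theorem with its stated constants, in a stronger deterministic form (Theorem 5.5). The complete proof is Appendix A.1 and the two displays of Appendix B.
- We show that $P(\eta,\lambda)>1$ for all admissible parameters, and that the sampling lemma used in the original proof fails on a known family of matrices.
- As a supplement, we prove linear convergence from any starting point under a satisfiable condition (Theorem 5.6). The main proof does not use this result.

## 2 RELATED WORK

**Averaged Newton directions.** GIANT (Wang et al., 2018) averages local Newton directions computed from the global gradient and has a linear-quadratic error bound. LocalNewton (Gupta et al., 2021) uses local gradients and supplies the Hessian concentration lemma quoted by the source. Ishii et al. (2026) discuss how such an average differs from a global Newton step. The closest work to ours is Appendix B of the source, the only earlier argument for (1) that we know. We keep one of its observations, that the regularized inverse has norm at most $1/\lambda$.

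**Nyström approximation.** Gittens (2011) analyzes the approximation through an orthogonal projector, a representation we use in Appendix A.2. Boutsidis et al. (2014) and Wang & Zhang (2013) prove dimension-dependent lower bounds on the spectral error of column selection and of Nyström approximation, respectively. Our counterexample to the sampling lemma is an instance of Wang and Zhang's construction.

**First-order analyses.** The dissimilarity assumption comes from FedProx (Li et al., 2020), whose analysis likewise uses it to bound the length of an averaged regularized step. The descent argument in Appendix C is the standard one for gradients with bounded relative error; see Ajalloeian & Stich (2020, Theorem 6). These tools are not new. Our contribution is to notice that a bound on the step length alone implies (1).

## 3 PRELIMINARIES

**Federated objective.** Client $j\in[m]$ has data $\mathcal D_j$, loss $f_j:\mathbb R^D\to\mathbb R$ and weight $q_j=|\mathcal D_j|/|\mathcal D|$, with $\sum_jq_j=1$. For $\lambda>0$, set

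$$
F_j(w)=f_j(w)+\frac\lambda2\|w\|^2,\qquad F=\sum_jq_jF_j .
$$

Let $w^*$ minimize $F$. We write $g_j^t=\nabla F_j(w^t)$ and $g^t=\nabla F(w^t)=\sum_jq_jg_j^t$. Norms are Euclidean for vectors and spectral for matrices.

## 4 METHODOLOGY

### 4.1 Problem Formulation

We study the iteration analyzed in Appendix B of the source, with one full-batch step per round:

$$
w^{t+1}=w^t-\eta\sum_jq_j(\hat H_j^t+\lambda I)^{-1}g_j^t,\qquad 0<\eta\le1. \tag{3}
$$

The range of $\eta$ is the one used in that analysis. Section 6 treats larger steps.

### 4.2 Hessian Approximation from Sampled Columns

Let $H=\nabla^2f_j(w^t)$, and let $S\in\mathbb R^{D\times d}$ select $d$ coordinates. The matrix $\hat H_j^t$ is the Nyström approximation

$$
\hat H=ZW^\dagger Z^\top,\qquad Z=HS,\quad W=S^\top HS. \tag{4}
$$

We allow any rule for choosing $S$. In (2), the source takes $\rho_{Ny}=(1+\epsilon_l)\lambda_{k+1}(H)$, where $\epsilon_l\in(0,1)$ and $\lambda_{k+1}(H)$ is the $(k+1)$-th largest eigenvalue. We use only that $\rho_{Ny}\ge0$.

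The implementation of FHaN also smooths singular values and samples within parameter blocks. The original proof omits both features. Appendix A.2 shows that our results cover them.

## 5 CONVERGENCE ANALYSIS

We list the assumptions, record two elementary bounds (Lemma 5.4), and state the recursion (Theorem 5.5) and a convergence rate (Theorem 5.6).

**Assumption 5.1** (Convexity). Each $f_j$ is convex and twice differentiable, and $\nabla^2F\succeq\upsilon I$ with $\upsilon>0$.

**Assumption 5.2** (Smoothness). The gradient $\nabla F$ is $L$-Lipschitz, and the Hessian $\nabla^2F$ is $M$-Lipschitz.

**Assumption 5.3** (Heterogeneity). There are $\Gamma\ge0$, $B>0$ and $\epsilon\in(0,\frac12)$ such that, on a region containing the iterates:

1. $\|\nabla^2F_j-\nabla^2F\|\le\Gamma$ for all $j$;
2. $\sum_jq_j\|\nabla F_j\|^2\le B^2\|\nabla F\|^2$;
3. $\nabla^2F_j\succeq(1-\epsilon)\upsilon I$ for all $j$.

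These are the source's assumptions with two conventions written out. First, the source works in the convex setting and uses $\nabla^2f_j\succeq0$ in its equations (16) and (20), although its numbered assumptions omit this condition. Without it, (1) is false (Section 6). Second, the source writes item 2 as an expectation in the sense of FedProx, where it means the weighted average over clients (Li et al., 2020, Definition 3). A remark in Appendix B covers the reading in which the client gradients are random.

**Lemma 5.4** (Two bounds from convexity). *Under Assumptions 5.1 and 5.2, for every choice of columns,*

$$
\|(\hat H_j^t+\lambda I)^{-1}\|\le\frac1\lambda\qquad\text{and}\qquad L\ge\max\{\upsilon,\lambda\}.
$$

Appendix A.1 gives the proof.

### 5.1 Convergence Analysis for FHaN

**Theorem 5.5** (Error recursion). *Let Assumptions 5.1–5.3 hold, and let $\delta\in(0,1)$ and $\rho_{Ny}\ge0$. For every choice of columns and every $t\ge0$, the iteration (3) satisfies*

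$$
\|w^{t+1}-w^*\|\le\Big(1+\frac{\eta BL}{\lambda}\Big)\|w^t-w^*\|\le P(\eta,\lambda)\|w^t-w^*\|. \tag{5}
$$

*In particular, (1) holds in all rounds with probability one, whatever the values of $|\mathcal D_j|$ and $d$.*

Appendix B gives the proof, which also shows that $P(\eta,\lambda)>1$. The source's rate theorem (its Theorem 5.6) requires $\|w^0-w^*\|\le(1-P)\upsilon/(3M)$. This radius is negative, so that theorem holds vacuously.

The source argues that $P<1$ is attainable by taking $\lambda$ large while holding $L$ fixed. However, $L$ is the smoothness constant of the regularized objective, so it is at least $\lambda$. A convergence guarantee therefore needs a different condition, such as the following.

**Theorem 5.6** (Global linear rate). *Let Assumptions 5.1–5.3 hold and, as in the source, let $\nabla^2F_j\preceq CI$ for all $j$. Suppose that*

$$
\theta:=B\,\frac{C-\lambda}{C+\lambda}<1\qquad\text{and}\qquad h:=\eta\,\frac{C+\lambda}{2C\lambda}\le\frac1L .
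$$

*Then, for every starting point and every choice of columns,*

$$
\|w^t-w^*\|^2\le\frac L\upsilon\big(1-h\upsilon(1-\theta^2)\big)^t\|w^0-w^*\|^2. \tag{6}
$$

*Hence $\mathcal O(\log\frac1\varepsilon)$ rounds suffice for accuracy $\varepsilon$.*

Appendix C gives the proof. The hypotheses allow distinct clients. For example, take $f_j(w)=\frac12w^\top Q_jw$ with arbitrary $0\preceq Q_j\preceq\lambda I$. Then $C=L=2\lambda$ and $B=2$ are valid, so $\theta=2/3$ and any $\eta\le2/3$ works.

Theorem 5.6 does not show an advantage over gradient descent. It also inherits a restriction from the source: item 2 of Assumption 5.3, imposed near $w^*$, forces all clients to share that minimizer.

### 5.2 Theoretical Comparisons

Table 1 compares the two arguments for (1).

Table 1: Ingredients and conclusions. Equation numbers in the middle column refer to the source.

| | Source | This paper |
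|---|---|---|
| Concentration of local Hessians | Quoted lemma, (11) | Not used |
| Nyström error estimate | (13), false in general | Not used |
| Perturbation of inverses | Twice, (15) and (16) | Not used |
| Taylor expansion of the Newton step | (21) | Not used |
| Inverse bound $1/\lambda$ and gradient dissimilarity | Used | Used |
| Lower bounds on dataset size and $d$ | Required | None |
| Probability | $1-3K\delta$ | $1$ |
| Linear coefficient | $P$ | $1+\eta BL/\lambda\le P$ |
| Quadratic coefficient | $3M/(2\upsilon)$ | $0$ |

## 6 BOUNDARY CASES

These examples explain the form of our statements. No proof depends on them.

**The sampling lemma fails.** Lemma 5.4 of the source asserts that $\|H-\hat H\|\le(1+\epsilon_l)\lambda_{k+1}(H)$ with high probability, using a number $d$ of columns independent of $D$. Following Wang & Zhang (2013, Theorem 12), take $H=I+\mathbf 1\mathbf 1^\top$ and $k=1$, so that $\lambda_2(H)=1$. If $s\le d<D$ distinct columns are chosen, the nonzero block of $H-\hat H$ is the Schur complement $I_{D-s}+\mathbf 1\mathbf 1^\top/(s+1)$. Its norm is $(D+1)/(s+1)$. Once $D>2d+1$, this exceeds $2$ for every selection.

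**Convexity of the losses cannot be dropped.** Take one client with $f_1(w)=\frac{1-\lambda}2\|w\|^2$ and $\lambda>1$. Then $F(w)=\frac12\|w\|^2$, and all other assumptions hold with $\upsilon=L=C=B=1$ and $\Gamma=M=0$. With $\eta=1$, a round sets the sampled coordinates to zero and multiplies the others by $1-1/\lambda$. For $w^0=\mathbf 1$ and $D\ge2d$, this gives

$$
\|w^1\|\ge\frac{1-1/\lambda}{\sqrt2}\,\|w^0\|.
$$

On the other hand, $\rho_{Ny}\le2$, whether it is computed from $f_1$ or from $F$. Thus $P\le(5+\delta^{-1/2})/\lambda$, and for large $\lambda$ inequality (1) fails for every selection.

**Steps larger than one.** Under Assumption 5.1 one may always choose $\upsilon\ge\lambda$. With such a choice, Theorem 5.5 holds for all $\eta>0$, because the comparison (8) below then follows from

$$
\frac{(1-\eta)L}\upsilon+\frac{\eta L}\lambda=\frac L\upsilon+\eta L\Big(\frac1\lambda-\frac1\upsilon\Big)\ge1 .
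$$

For arbitrary $\upsilon$, the restriction $\eta\le1$ is needed. If all $f_j=0$, $\Gamma=M=\rho_{Ny}=0$ and $\eta>1$, a sufficiently small $\upsilon$ makes $P$ negative.

## 7 CONCLUSION

The FHaN error recursion follows from a bound on the length of one step and the inequality $L\ge\max\{\upsilon,\lambda\}$. This proves the theorem without its faulty sampling lemma and shows that its factor is never a contraction. Linear convergence does hold for small enough steps when $B(C-\lambda)<C+\lambda$. Neither result explains the empirical speedups reported for FHaN, which would require an analysis sensitive to the quality of the sampled columns.

## A AUXILIARY LEMMAS

### A.1 Proof of Lemma 5.4

*Proof.* In (4), $H\succeq0$ gives $W\succeq0$ and hence $\hat H=ZW^\dagger Z^\top\succeq0$. Thus $\hat H+\lambda I\succeq\lambda I$, which is the first claim. For the second, the matrix $\nabla^2F=\sum_jq_j\nabla^2f_j+\lambda I$ is at least $\lambda I$, at least $\upsilon I$, and at most $LI$. □

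### A.2 Spectrum of the Approximate Hessian

The next lemma is needed only for Theorem 5.6 and for the implementation variants. With $G=W+Z^\top Z/\lambda$ and $\lambda_s>0$, the smoothed variant replaces $(\hat H+\lambda I)^{-1}$ by

$$
R=\lambda^{-1}I-\lambda^{-2}Z(G^2+\lambda_sI)^{-1/2}Z^\top .
$$

This agrees with the source's SVD formula because $G\succeq0$ and $\ker G\subseteq\ker Z$. The blockwise variant applies either construction to each diagonal block of $H$.

**Lemma A.1.** *If $0\preceq H\preceq\beta I$, then the plain, smoothed and blockwise preconditioners all have the form $(\hat H+\lambda I)^{-1}$ with $0\preceq\hat H\preceq\beta I$.*

*Proof.* Put $X=H^{1/2}S$, so that $Z=H^{1/2}X$ and $W=X^\top X$. In the plain case,

$$
\hat H=H^{1/2}\big[X(X^\top X)^\dagger X^\top\big]H^{1/2}.
$$

The bracket is an orthogonal projector, so $0\preceq\hat H\preceq H$.

In the smoothed case, put $W_s=W+(G^2+\lambda_sI)^{1/2}-G\succ W$. The Woodbury identity gives $R=(ZW_s^{-1}Z^\top+\lambda I)^{-1}$. Since $W_s\succ X^\top X$, we have $\|XW_s^{-1/2}\|\le1$, and so $0\preceq ZW_s^{-1}Z^\top\preceq H$.

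Finally, each diagonal block of $H$ lies between $0$ and $\beta I$, so both arguments apply block by block. □

Appendices B and C use no other property of $\hat H$, so both theorems hold for these variants.

## B PROOF OF THEOREM 5.5

*Proof.* Apply, in order, Lemma 5.4, Cauchy–Schwarz, item 2 of Assumption 5.3, and the Lipschitz bound with $\nabla F(w^*)=0$:

$$
\|w^{t+1}-w^t\|\le\frac\eta\lambda\sum_jq_j\|g_j^t\|\le\frac\eta\lambda\Big(\sum_jq_j\|g_j^t\|^2\Big)^{1/2}\le\frac{\eta B}\lambda\|g^t\|\le\frac{\eta BL}\lambda\|w^t-w^*\|. \tag{7}
$$

The triangle inequality gives the first inequality of (5). For the second, discard the two nonnegative middle terms of (2) and use $L\ge\max\{\upsilon,\lambda\}$:

$$
P(\eta,\lambda)\ge(1-\eta)\frac L\upsilon+\eta\frac L\lambda+\frac{\eta BL}{\lambda\sqrt\delta}\ge1+\frac{\eta BL}{\lambda\sqrt\delta}\ge1+\frac{\eta BL}\lambda. \tag{8}
$$

Adding the nonnegative quadratic term to the right side of (5) gives (1). □

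*Remark (random client gradients).* Suppose item 2 of Assumption 5.3 is assumed only in expectation at the current iterate, as $\mathbb E[\|g_j^t\|^2\mid w^t]\le B^2\|\nabla F(w^t)\|^2$ for each $j$. Apply Markov's inequality to $\sum_jq_j\|g_j^t\|^2$ and take a union bound over $K$ rounds. With probability at least $1-K\delta$, (7) then holds in all these rounds with $B/\sqrt\delta$ in place of $B$. The middle inequality of (8) again gives (1), within the source's failure probability $3K\delta$.

## C PROOF OF THEOREM 5.6

*Proof.* Put $a=(C+\lambda)/(2C\lambda)$, so that $h=\eta a$, and let $R_j=(\hat H_j^t+\lambda I)^{-1}$. By Lemma A.1 with $\beta=C-\lambda$, the spectrum of $R_j$ lies in $[1/C,1/\lambda]$. This interval has midpoint $a$, so $\|R_j/a-I\|\le(C-\lambda)/(C+\lambda)$.

The update is $w^{t+1}=w^t-hv$ with $v=\sum_jq_jR_jg_j^t/a$. By Cauchy–Schwarz and item 2 of Assumption 5.3,

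$$
\|v-g^t\|=\Big\|\sum_jq_j(R_j/a-I)g_j^t\Big\|\le\theta\|g^t\|.
$$

Smoothness and $hL\le1$ now give

$$
\begin{aligned}
F(w^{t+1})-F(w^t)&\le-h\langle g^t,v\rangle+\frac h2\|v\|^2\\
&=\frac h2\big(\|v-g^t\|^2-\|g^t\|^2\big)\le-\frac h2(1-\theta^2)\|g^t\|^2 .
\end{aligned}
$$

Strong convexity gives $\|g^t\|^2\ge2\upsilon\big(F(w^t)-F(w^*)\big)$. Therefore

$$
F(w^{t+1})-F(w^*)\le\big(1-h\upsilon(1-\theta^2)\big)\big(F(w^t)-F(w^*)\big).
$$

The factor lies in $[0,1)$ because $0<h\upsilon\le1$ and $0\le\theta<1$. Iterating, and using

$$
\frac\upsilon2\|w-w^*\|^2\le F(w)-F(w^*)\le\frac L2\|w-w^*\|^2
$$

at $w^t$ and $w^0$, proves (6). □
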